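# Private Independent Component Analysis at the Optimal Rate, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of $(\varepsilon,\delta)$-differential privacy in independent component analysis (ICA). The task is to unmix $d$ independent sub-Gaussian sources with nonzero kurtosis from $n$ samples. Without privacy, efficient algorithms use about $d^2$ samples, and the standard ways of adding privacy multiply this by at least $1/\varepsilon$. We show that the cost is additive. The minimax error in spectral norm is $\tilde\Theta(\min\{1,\sqrt{d/n}+d^{3/2}/(\varepsilon n)\})$, and a polynomial-time algorithm, DP-ICA, attains it once $n\ge\tilde O(d^2)$. The algorithm is private on every input and needs no bound on the condition number of the mixing matrix. Its main ingredient is a semidefinite certificate for the fourth moments of the data, which degrades much more slowly under the change of one record than the moments themselves. The lower bound holds even if the data are already white.

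## 1 Introduction

Independent component analysis recovers independent signals from observed linear mixtures of them [8]. It is a basic model of unsupervised learning and a routine step in neuroimaging, where the records are sensitive. This has prompted differentially private versions of ICA [18, 19] and of the tensor decompositions behind it [20, 30]. Differential privacy (DP) [13] requires that no single record noticeably affects the distribution of the output.

The non-private problem is well understood. Auddy and Yuan [2] show that the optimal error is of order $\sqrt{d/n}$, so the sample complexity is linear in $d$. Their efficient estimators need about $d^2$ samples, and they show that low-degree polynomial algorithms cannot do with much fewer. To our knowledge, neither threshold has been determined under privacy. We ask: *what is the optimal error of private ICA, and does privacy raise the sample size at which efficient algorithms reach it?*

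We prove that the optimal error is $\tilde\Theta(\sqrt{d/n}+d^{3/2}/(\varepsilon n))$ whenever this is below one. Our algorithm DP-ICA runs in polynomial time and reaches error $\alpha$ from
$$n=\tilde O\Big(d^2+\frac d{\alpha^2}+\frac{d^{3/2}}{\varepsilon\alpha}\Big)$$
samples. The last two terms are necessary for every private estimator (Theorem 5.3). The first is the non-private computational threshold, with no factor of $1/\varepsilon$. Existing techniques need at least $d^2/\varepsilon$ samples even for constant error (Section 2.3).

Section 2 sets up the problem. Section 3 gives a first estimator, which is statistically optimal but inefficient. Section 4 explains the two obstacles to making it efficient. Section 5 presents DP-ICA and the lower bound, and Section 6 presents the certificate. Complete proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix or operator. The space $\mathbb S$ of symmetric $d\times d$ matrices carries the Frobenius inner product. For $Y\in\mathbb S$, $Y^{\otimes2}$ is the operator $V\mapsto\langle Y,V\rangle Y$.

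Throughout, $d\ge2$, $\varepsilon,\delta\in(0,1)$, and $\zeta\in(0,1/2]$ is a failure probability. Constants $C$ may change from line to line and are at most polynomial in the model parameters $K$ and $1/\kappa$. The notation $\tilde O$ hides such constants and polylogarithmic factors in $n,d,1/\varepsilon,1/\delta,1/\zeta$. Running times refer to real arithmetic with exact sampling and eigendecompositions.

## 2 Problem formulation and background

**Assumption 1** ($(K,\kappa)$-model, $K\ge1$, $0<\kappa\le1$). The records are i.i.d. copies of $x=\mu+As$, where $\mu\in\mathbb R^d$ and the invertible matrix $A$ are arbitrary, and:

- **A.1.** The coordinates $s_j$ are independent, with mean zero and variance one.
- **A.2.** $\mathbb E\exp(s_j^2/K^2)\le2$.
- **A.3.** The kurtoses $\kappa_j=\mathbb Es_j^4-3$ satisfy $|\kappa_j|\ge\kappa$.

The source distributions are unknown and may differ, and so may the signs of the $\kappa_j$. As usual, order and scale are ignored in judging an unmixing matrix:
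$$\operatorname{err}(\widehat W,A)=\min_{D\text{ diagonal},\ \Pi\text{ permutation}}\|D\Pi\widehat WA-I\|\in[0,1].$$

### 2.1 An estimating equation

We use an unconstrained form of the kurtosis contrast of [15, 17]. Suppose $\mu=0$ and put $v=A^\top w$. The map $G(w)=\mathbb E[(\langle w,x\rangle^3-\langle w,x\rangle)x]$ and its Jacobian $H$ are
$$\begin{aligned}G(w)&=A\big[(3\|v\|^2-1)v+(\kappa_jv_j^3)_{j\le d}\big],\\ H(w)&=A\big[(3\|v\|^2-1)I+6vv^\top+3\operatorname{diag}(\kappa_jv_j^2)\big]A^\top.\end{aligned}\tag{1}$$
So $G$ vanishes at $w_j^*=c_jA^{-\top}e_j$, where $c_j=(3+\kappa_j)^{-1/2}$. These are the rescaled rows of $A^{-1}$.

To recognize these zeros, define for $w\ne0$ and $u=w/\|w\|$
$$\theta(w)=\|w\|^{-2}-3,\qquad J(w)=(3\|w\|^2-1)(I-uu^\top)+2uu^\top .$$
If $A$ is orthogonal, then $\theta(w_j^*)=\kappa_j$ and $H(w_j^*)=J(w_j^*)$. Every $\kappa_j$ lies in $\Theta=[-2,-\kappa]\cup[\kappa,2K^4]$. Put
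$$\Omega=\{w\neq0:\operatorname{dist}(\theta(w),\Theta)\le\kappa/2\},\qquad\sigma=\kappa/(4K^4+8).$$
On $\Omega$ we have $1/C\le\|w\|\le\sqrt2$ and $\|J(w)^{-1}\|\le1/\sigma$. The maps $u,\theta,J$ are $C$-Lipschitz near $\Omega$.

On data we truncate the nonlinearity. Fix an even, $C^2$, piecewise polynomial $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $L\ge1$ let $\psi(y)=(y^3-y)\chi(y/L)$. Then $|\psi|\le CL^3$, $|\psi'|\le CL^2$ and $|\psi''(y)|\le C\min\{|y|,L\}$. For $X=(x_1,\dots,x_n)$ define
$$G_X(w)=\frac1n\sum_i\psi(\langle w,x_i\rangle)x_i,\qquad H_X(w)=\frac1n\sum_i\psi'(\langle w,x_i\rangle)x_ix_i^\top .$$

### 2.2 Background on differential privacy

Two datasets are *neighbors* if they differ in one record.

**Definition 2.1** ([13]). An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(X)\in E)\le e^\varepsilon\mathbb P(M(X')\in E)+\delta$ for all neighbors $X,X'$ and all events $E$.

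Besides the Laplace and Gaussian mechanisms and basic composition [14], we use one result.

**Lemma 2.2** (Private covariance estimation [3]). There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Let $\beta\in(0,1)$, let $x$ have covariance $\Sigma\succ0$, and let $\Sigma^{-1/2}(x-\mathbb Ex)$ be $O(K)$-sub-Gaussian. From $\tilde O(d/\beta^2+d^{3/2}/(\varepsilon\beta))$ samples, it returns $\tilde\Sigma$ with $\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|\le\beta$ with probability $1-\zeta$.

**Parameters.** Fix $r,\gamma,\gamma_0$ such that $r$, $\gamma/r$ and $\gamma_0/\gamma$ are sufficiently small constants. Constants named $C$ never depend on these three. We may therefore use $C\gamma_0\le\gamma$, $C\gamma\le r$ and $Cr\le\sigma$ for each of the finitely many $C$ below. With large enough constants, set
$$\Lambda=\log\frac{nd}\zeta,\quad L=C\sqrt\Lambda,\quad R=C\sqrt{d\Lambda},\quad\tau=CR\sqrt\Lambda,\quad\xi=C\Lambda^2\sqrt{d/n},$$
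$$m=\Big\lceil\frac4\varepsilon\log\frac4{\delta\zeta}\Big\rceil+2,\qquad\Delta=\frac{4\|\psi\|_\infty R\sqrt d}{\sigma n}=\tilde O(d/n).$$
We use two sample-size conditions, in which $C_0$ is large enough given $\gamma_0$:
$$n\ge C_0\Lambda^4dm,\quad\text{which gives}\quad L^4R^2m/n\le\gamma_0,\quad\xi\le\gamma_0;\tag{2}$$
$$n\ge C_0\Lambda^4(dm+d^2),\quad\text{which also gives}\quad(R^4\Lambda+m\tau^2)/n\le\gamma_0^2,\quad d\xi^2\le\gamma_0.\tag{3}$$

**Preprocessing.** Both of our estimators start in the same way.

1. Replace disjoint pairs of records by their differences divided by $\sqrt2$. This makes $\mu=0$ and the sources symmetric, with parameters $(\sqrt2K,\kappa/2)$.
2. Apply Lemma 2.2 with $\beta=\gamma_0$ to half of the differences. Output $I$ if it does not return a positive definite matrix.
3. Multiply the other half by $\tilde\Sigma^{-1/2}$ and project each point onto the ball of radius $R$. Pass the result to a second stage, whose output is multiplied on the right by $\tilde\Sigma^{-1/2}$.

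Each record enters only one half, so it suffices that the second stage be $(\varepsilon,\delta)$-DP. From now on $X,n,K,\kappa,A$ refer to that stage.

For privacy, $X$ is arbitrary subject to $\|x_i\|\le R$. Neighbors then satisfy, for all $w$,
$$\|G_X(w)-G_{X'}(w)\|\le\frac{\sigma\Delta}{2\sqrt d},\qquad\|H_X(w)-H_{X'}(w)\|\le\frac{CL^2R^2}n.\tag{4}$$
For utility, we condition on the success of Lemma 2.2. Then $\|A-O\|\le\gamma_0$ for an orthogonal matrix $O$, whose columns we call $o_j$.

### 2.3 Comparisons with existing approaches

The private ICA algorithms of [18, 19] add noise to gradient iterations and do not come with minimax guarantees. The private tensor power method of [30] protects one entry of a tensor, which is weaker than protecting a record. For orientation, we record what the standard analyses of the general techniques require for constant error.

- **Perturbing the moment tensor**, as in [20]. The fourth moments have sensitivity about $d^2/n$, so the noise on their $d^2\times d^2$ unfolding has norm about $d^3/(\varepsilon n)$. This needs $n\gtrsim d^3/\varepsilon$.
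- **Sample-and-aggregate** [26] around an efficient estimator uses at least $1/\varepsilon$ blocks of size $d^2$. This needs $n\gtrsim d^2/\varepsilon$.
- **Reductions from privacy to robustness** [1, 16] pay for the volume of the parameter space, which has dimension of order $d^2$. They need $n\gtrsim d^2/\varepsilon$ even with unlimited computation.

We need $\tilde O(d^{3/2}/\varepsilon)$ samples with unlimited computation and $\tilde O(d^2+d^{3/2}/\varepsilon)$ in polynomial time.

## 3 First attempt: releasing stable zeros

By (4), one record moves a nondegenerate zero of $G_X$ by $\tilde O(\sqrt d/n)$. It therefore moves a matrix of $d$ zeros by $\tilde O(d/n)$ in Frobenius norm. Gaussian noise at that scale has spectral norm $\tilde O(d^{3/2}/(\varepsilon n))$, which is our target. Since an arbitrary dataset need not have such zeros, we use propose-test-release [12].

Call $(q,F)$ a *stable pair* if:

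- the score $q(X)\ge0$ changes by at most one between neighbors;
- whenever $q(X)>0$, a $d\times d$ matrix $F(X)$ is defined up to the order and signs of its rows;
- for neighbors with positive scores, these can be chosen so that $\|F(X)-F(X')\|_F\le\Delta$.

> **Algorithm 1: Test and release.**
> 1. If $q(X)=0$ or $q(X)+\mathrm{Lap}(2/\varepsilon)\le m/2$, return $I$.
> 2. Return $\Pi F(X)+\nu Z$. Here $\Pi$ is a uniform signed permutation, $Z$ has i.i.d. $\mathcal N(0,1)$ entries, and $\nu=2\Delta\sqrt{2\log(5/\delta)}/\varepsilon$.

**Lemma 3.1** (Privacy). For a stable pair, Algorithm 1 is $(\varepsilon,\delta/4)$-DP. If $q(X)\ge m$, then with probability $1-\zeta$ its output is within $\tilde O(d^{3/2}/(\varepsilon n))$ of $\Pi F(X)$ in spectral norm.

Our first stable pair is built from the set
$$\mathcal Z(X)=\{w\in\Omega:\ G_X(w)=0,\ \|H_X(w)-J(w)\|\le\gamma\}.$$
If it consists of exactly $d$ pairs $\pm w_j$, let $F_1(X)$ have rows $w_j$. Call $X$ *stable* if $F_1$ is defined at $X$ and at all its neighbors, and every neighbor's value is within Frobenius distance $\Delta$ of $F_1(X)$ up to order and signs. Let $q_1(X)$ be the Hamming distance to the nearest dataset that is not stable. Then $(q_1,F_1)$ is a stable pair by construction. Both maps are semialgebraic, hence measurable.

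**Lemma 3.2** (Stable zeros). Under (2), with probability $1-\zeta$ we have $q_1(X)\ge m$ and, for a suitable order and signs,
$$\|F_1(X)A-\operatorname{diag}(c_j)\|\le C(\xi+\sqrt d\,\xi^2).$$

**Theorem 3.3** (Utility). For every $n$ there is an $(\varepsilon,\delta)$-DP estimator such that, under Assumption 1, with probability $1-\zeta$,
$$\operatorname{err}(\widehat W,A)=\tilde O\Big(\sqrt{\frac dn}+\frac{d^{3/2}}{\varepsilon n}\Big).\tag{5}$$

The proofs are in Appendix C.

## 4 Two remaining challenges

**First challenge: the search can leak.** We do not know how to compute $F_1$ or $q_1$ efficiently. It is not enough to run a non-private ICA algorithm and check that its answer is locally stable. On a worst-case input, one record may decide which zeros it finds, or whether it finds any. We need a score that certifies that the zeros are unique and that an efficient search will find them.

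The natural certificate is spectral. Let
$$\widehat\Sigma=\frac1n\sum_ix_ix_i^\top,\qquad\phi_i=x_ix_i^\top-\widehat\Sigma,\qquad\mathcal M_X=\frac1n\sum_i\phi_i^{\otimes2}.$$
For $n\ge\tilde O(d^2)$, the operator $\mathcal M_X$ is close to $2\,\mathrm{Id}+\sum_j\kappa_j(o_jo_j^\top)^{\otimes2}$. Any operator close to this form can be decomposed efficiently.

**Second challenge: the spectral certificate is too sensitive.** Each term $\phi_i^{\otimes2}/n$ has norm about $d^2/n$. Testing the spectral residual with noise at this scale brings back the requirement $n\gtrsim d^2/\varepsilon$.

On typical data, however, these influences do not add up. We have $|\langle\phi_i,\phi_k\rangle|=\tilde O(d)$ for $i\ne k$, so any $m$ records together contribute only $\tilde O((d^2+md)/n)$. Checking this over all subsets is a sparse eigenvalue problem. We need a convex relaxation of it whose value is itself insensitive to one record. Section 6 constructs one.

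## 5 Differentially private ICA (DP-ICA)

Section 6 defines when a matrix $W$ is *$t$-regular* on $X$, for $t\in[1,3]$. Smaller $t$ is more demanding. We call $W$ a *zero* if $G_X$ vanishes at each of its rows.

> **Algorithm 2: DP-ICA (after preprocessing).**
> 1. If (3) fails, return $I$.
> 2. Search for a 3-regular zero $W$ by Lemma 6.6. If none is found, return $I$.
> 3. Compute the infimum $t$ of the levels at which $W$ is regular, by semidefinite programming.
> 4. Run Algorithm 1 with score $m(2-t)_+$ and matrix $W$.

**Theorem 5.1.** DP-ICA is $(\varepsilon,\delta)$-DP on all inputs and runs in time polynomial in $n$, $d$ and $\log(1/(\delta\zeta))$. There is a constant $C_1$, polynomial in $K/\kappa$, such that under Assumption 1 and $n\ge C_1d^2\log^4(nd/\zeta)$, its output satisfies (5) with probability $1-\zeta$.

**Corollary 5.2.** For $\alpha\in(0,1)$, DP-ICA reaches error $\alpha$ with probability $0.99$ from $\tilde O(d^2+d/\alpha^2+d^{3/2}/(\varepsilon\alpha))$ samples.

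**Optimality.** Private covariance estimation in spectral norm is known to cost $d^{3/2}/(\varepsilon\alpha)$ samples [21, 25], so one might suspect that the privacy term comes from whitening. It persists when the covariance is known to be $I$.

**Theorem 5.3** (Lower bound). Let the sources have a known, even, positive, continuously differentiable density $p$, with variance one and finite Fisher information $\mathcal I=\int p'^2/p$. If $\delta\le1/(24n\sqrt{\mathcal I})$, every $(\varepsilon,\delta)$-DP estimator satisfies
$$\sup_{A\in SO(d)}\mathbb E\operatorname{err}(\widehat W,A)^2\ \ge\ c\,\min\Big\{1,\ \frac1{\mathcal I}\Big(\frac dn+\frac{d^3}{\varepsilon^2n^2}\Big)\Big\}$$
for a universal constant $c>0$.

The equal mixture of $\mathcal N(\pm1/\sqrt2,1/2)$ meets both these conditions and Assumption 1. Since $\operatorname{err}\le1$, taking $\zeta=1/n$ turns (5) into a matching bound on the mean squared error. Thus, for $\delta$ as in Theorem 5.3, the rate in Theorem 3.3 is minimax up to logarithms for all $n$, and DP-ICA attains it for $n\ge\tilde O(d^2)$.

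When $\varepsilon\le d^{-1/2}$ we have $d^2\le d^{3/2}/\varepsilon$. In that regime DP-ICA has optimal sample complexity at every small accuracy, so private ICA has no statistical-computational gap beyond logarithms.

**Remarks on the assumptions.** The theorem extends to Laplace, logistic and other sub-exponential sources. Condition each source on being at most polylogarithmic in absolute value. This changes the law of the sample by at most $\zeta$ in total variation, preserves independence, and barely changes the first four moments. After restandardizing, Assumption 1 holds with polylogarithmic $K$.

We do not prove that the $d^2$ term is necessary for polynomial time. The evidence for it is the non-private low-degree bound of [2].

## 6 A slowly degrading certificate for fourth moments

**Step 1: certifying an operator.** Call a symmetric $n\times n$ matrix $Q$ *$k$-incoherent* if $Q_{ii}\ge0$ and $|Q_{il}|\le\sqrt{Q_{ii}Q_{ll}}/k$ for all $i\ne l$. These are $2\times2$ semidefinite constraints.

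**Definition 6.1.** Let $t\in[1,3]$. A self-adjoint operator $\mathcal T$ on $\mathbb S$ is *$(t,g)$-certified* on $X$ if there are $b\in[0,1]^n$ with $\sum_ib_i\le tm$ and a $(6-t)m$-incoherent $Q$ such that, for all $V\in\mathbb S$ and $y\in\mathbb R^n$,
$$\frac1n\sum_i(1-b_i)\langle\phi_i,V\rangle^2\le\langle V,\mathcal TV\rangle+g\|V\|_F^2,\tag{U}$$
$$\frac1n\sum_i(\langle\phi_i,V\rangle-y_i)^2\ge\langle V,\mathcal TV\rangle-g\|V\|_F^2+\frac1ny^\top Qy.\tag{L}$$

For fixed $t$, these are linear matrix inequalities jointly in $(\mathcal T,g,b,Q)$. Condition (U) is the usual down-weighting constraint of robust statistics [7]. Condition (L) proves that the lower bound survives the deletion of any $3m$ records. It also adapts to a deletion: $Q$ is replaced by a Schur complement, which lowers the incoherence parameter by only one.

**Lemma 6.2.** If $\mathcal T$ is $(3,g)$-certified and $\mathcal T'$ is $(3,g')$-certified on $X$, then $\|\mathcal T-\mathcal T'\|\le g+g'$.

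**Step 2: certifying a zero.** Let $W$ have nonzero rows $w_j$, and let $U$ have rows $u_j=w_j/\|w_j\|$. Define
$$\mathcal T_W=2\,\mathrm{Id}+\sum_j\theta(w_j)(u_ju_j^\top)^{\otimes2}.$$

**Definition 6.3.** $W$ is *$t$-regular* on $X$ if $\mathcal T_W$ is $(t,t\gamma)$-certified and each of the following is at most $t\gamma$:
$$\|\widehat\Sigma-I\|,\quad\|UU^\top-I\|,\quad\max_j\operatorname{dist}(\theta(w_j),\Theta),\quad\max_j\|H_X(w_j)-J(w_j)\|.\tag{6}$$

Regularity at level $t$ implies regularity at all higher levels, and it ignores the order and signs of the rows. The next three lemmas assume (3). Only the first assumes that the data are random.

**Lemma 6.4** (Typical data). With probability $1-\zeta$, the conclusions of Lemma 3.2 hold and $F_1(X)$ is a 1-regular zero.

**Lemma 6.5** (One record). Let $W$ be a $t$-regular zero on $X$ with $t\le2$. Every neighbor $X'$ has a $(t+1/m)$-regular zero $W'$ with $\|W-W'\|_F\le\Delta$.

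**Lemma 6.6** (Search). A dataset has at most one 3-regular zero, up to order and signs. If it has one, a randomized algorithm finds it to accuracy $\omega$, with probability $1-\omega$, in time polynomial in $n$, $d$ and $\log(1/\omega)$.

### 6.1 Proof sketch of Theorem 5.1

Let $t(X)$ be the infimum of the levels at which $X$ has a regular zero. Lemma 6.5 shows that $m(2-t(X))_+$ has sensitivity one. With Lemma 6.6, this score and the unique regular zero form a stable pair, so Algorithm 1 is private.

Although $t(X)$ is defined by a nonconvex problem, Lemma 6.6 finds the only candidate, and its level is then computed by convex programming. On typical data the score is $m$ by Lemma 6.4, and Lemma 3.2 gives the accuracy. Appendix D has the details.

## 7 Discussion

Privacy adds $d^{3/2}/(\varepsilon\alpha)$ samples to ICA, up to logarithms, with or without the requirement of polynomial time. The certificate of Definition 6.1 relies mainly on the near-orthogonality of the lifted records, so it may be useful for other method-of-moments estimators.

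Several questions remain. We have not optimized the logarithms, the dependence on $K$ and $\kappa$, or the running time, whose exponent is large. Sources with only finitely many moments, additive observation noise, and more sources than dimensions are not covered.

## References

1. H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
2. A. Auddy, M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Annals of Statistics*, 2025.
3. G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.
4. G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.
5. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
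6. T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
7. Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.
8. P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
9. A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.
10. D. Donoho, M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 2003.
11. J. Düngler, A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.
12. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
13. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
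14. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
15. A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. FOCS, 1996.
16. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
17. A. Hyvärinen, E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 1997.
18. H. Imtiaz et al. Privacy-preserving source separation for distributed data using independent component analysis. CISS, 2016.
19. H. Imtiaz et al. A correlated noise-assisted decentralized differentially private estimation protocol, and its application to fMRI source separation. *IEEE Trans. Signal Processing*, 2021.
20. H. Imtiaz, A. Sarwate. Distributed differentially private algorithms for matrix and tensor factorization. *IEEE J. Selected Topics in Signal Processing*, 2018.
21. G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.
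22. P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT, 2022.
23. X. Liu, W. Kong, P. Jain, S. Oh. DP-PCA: statistically optimal and differentially private PCA. NeurIPS, 2022.
24. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
25. S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
26. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
27. T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
28. J. Tropp. *An Introduction to Matrix Concentration Inequalities*. 2015.
29. R. Vershynin. *High-Dimensional Probability*. 2018.
30. Y. Wang, A. Anandkumar. Online and differentially-private tensor decomposition. NeurIPS, 2016.

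# Appendix

## A Related work

**Private spectral estimation.** Private PCA has nearly optimal algorithms [11, 23], but second moments say nothing about an orthogonal mixing matrix. As in [23], we calibrate noise to truncated gradients of norm $\tilde O(\sqrt d)$, and not to the full moments. Brown et al. [4] trade running time for a smaller sample-and-aggregate overhead when the statistic is monotone, such as an eigenvalue.

**Scores from relaxations.** Graded families of relaxed conditions yield low-sensitivity scores for mean and covariance estimation in [3, 16, 22], and our levels follow that pattern. Bounding sparse eigenvalues by coherence [10] or by semidefinite programming [9] is classical. Our additions are condition (L), its behavior under deletion, and its use to certify a nonconvex search.

**Tensor decomposition and lower bounds.** Lemma E.3 adapts the random contractions and spectral truncation of [24, 27]. We prove the version we need. The lower bound is a fingerprinting argument [5] in score-attack form [6], carried out on the rotation group with a statistic that ignores order and signs.

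## B Proof of the lower bound (Theorem 5.3)

Let $A=O$ be Haar distributed on $SO(d)$, let $\mu=0$, and write $e=\operatorname{err}(\widehat W,O)$.

**A smooth loss.** Normalize the rows of $\widehat W$, replacing zero rows by any unit vector. Let $\widehat O$ be an orthogonal matrix nearest to the result in Frobenius norm. This is post-processing, so $\widehat O$ is private. Put $B=\widehat OO$ and $\Phi=\sum_{l,j}B_{lj}^4\in[0,d]$.

For some signed permutation $\Pi$, the normalized matrix is within Frobenius distance $2e\sqrt d$ of $\Pi O^\top$. Hence $\|B-\Pi\|_F\le4e\sqrt d$. A unit vector $b$ satisfies $1-b_j^4\le2\|b\pm e_j\|^2$ for either sign. Therefore
$$D:=\mathbb E[d-\Phi]\le32d\,\mathbb Ee^2 .$$
If $D>d/8$ we are done, so assume $D\le d/8$.

**Integration by parts.** For $j<k$, let $\partial_{jk}$ differentiate in $O$ along the rotation with $\dot o_j=o_k$ and $\dot o_k=-o_j$, holding $\widehat O$ fixed. Write $\nabla\Phi=(\partial_{jk}\Phi)_{j<k}$. Let $E$ have entries $B_{lj}^3-B_{lj}$. Then $\partial_{jk}\Phi=4(E^\top B-B^\top E)_{jk}$, and $\|E\|_F^2\le\sum_{l,j}B_{lj}^2(1-B_{lj}^2)=d-\Phi$. Thus
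$$\|\nabla\Phi\|^2\le32(d-\Phi).\tag{7}$$
Also $\partial_{jk}^2\Phi=\sum_l(24B_{lj}^2B_{lk}^2-4B_{lj}^4-4B_{lk}^4)$, which sums over $j<k$ to $12d-4(d+2)\Phi$.

One record has density $\prod_jp(\langle o_j,x\rangle)$. Its score vector $S$ has entries $S_{jk}=\rho(s_j)s_k-\rho(s_k)s_j$, where $\rho=p'/p$. Each $S_{jk}$ is odd in $s_j$ and in $s_k$. So the entries are centered and uncorrelated, and $\mathbb ES_{jk}^2\le2\mathcal I$. In particular $\mathbb E\|S\|^2\le d^2\mathcal I$.

Let $S^{(i)}$ be the score of record $i$, and let $Z_i=\langle\nabla\Phi,S^{(i)}\rangle$. The Haar integral of $\partial_{jk}$ of any $C^1$ function is zero. Apply this to $\partial_{jk}\Phi$ times the likelihood, and integrate over the data and the output. This gives
$$\sum_i\mathbb EZ_i=4(d+2)\mathbb E\Phi-12d\ge\tfrac72d^2-5d\ge d^2.\tag{8}$$

**The statistical term.** By Cauchy–Schwarz and (7), the left side of (8) is at most $\sqrt{32D\cdot nd^2\mathcal I}$. Hence $D\ge d^2/(32\mathcal In)$.

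**The privacy term.** Define $Z_i'$ like $Z_i$, keeping $S^{(i)}$ but running the estimator with record $i$ resampled. Given $O$, that output is independent of $S^{(i)}$. So $\mathbb EZ_i'=0$ and $\mathbb EZ_i'^2\le64\mathcal ID$.

Condition on $O$ and both datasets. Both variables are bounded by $\sqrt{32d}\,\|S^{(i)}\|$. Applying Definition 2.1 to their positive and negative parts, and then averaging, gives
$$\mathbb EZ_i\le(e^\varepsilon-1)\mathbb E|Z_i'|+2\delta\sqrt{32d}\;\mathbb E\|S\|\le16\varepsilon\sqrt{\mathcal ID}+12\delta d^{3/2}\sqrt{\mathcal I}.$$
Summed over $i$, the last term is at most $d^2/2$. Then (8) gives $D\ge d^4/(1024\,\mathcal I\varepsilon^2n^2)$. The theorem follows from $\mathbb Ee^2\ge D/(32d)$. ∎

## C The analysis of the first estimator

### C.1 Proof of Lemma 3.1

Let $X,X'$ be neighbors. Because $\Pi$ is uniform, the output law does not depend on the chosen order and signs. If both scores are positive, choose them so that $\|F(X)-F(X')\|_F\le\Delta$. The algorithm then composes an $\varepsilon/2$-private Laplace mechanism with an $(\varepsilon/2,\delta/4)$-private Gaussian mechanism.

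Otherwise both scores are at most one. Both runs then return $I$ except with probability $\frac12e^{-(m/2-1)\varepsilon/2}\le\delta\zeta/8$.

If $q(X)\ge m$, the test fails with probability at most $\zeta/8$. Finally, $\|Z\|\le C\sqrt{d\Lambda}$ with probability $1-\zeta/2$ [29, Theorem 4.4.5]. ∎

### C.2 Concentration

**Lemma C.1.** Under (2), with probability $1-\zeta$:

- (a) no point is changed by the projection, and $|\langle x_i,x_k\rangle|\le\tau$ for $i\ne k$;
- (b) $\sup_{\|w\|\le2}\|H_X(w)-H(w)\|\le\xi$ and $\|\widehat\Sigma-AA^\top\|\le\xi$;
- (c) the matrix with columns $G_X(w_j^*)$ has norm at most $\xi$;
- (d) if (3) also holds, $\|\mathcal M_X-2\,\mathrm{Id}-\sum_j\kappa_j(o_jo_j^\top)^{\otimes2}\|\le C\gamma_0$.

*Proof.* We work with the unprojected points, which are $C$-sub-Gaussian vectors.

(a) The choice of $R$ gives $\mathbb P(\|x\|>R)\le\zeta(nd)^{-4}$. Given $x_k$, the variable $\langle x_i,x_k\rangle$ is $C\|x_k\|$-sub-Gaussian. Take a union bound.

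(b) Fix $\|w\|\le2$ and a unit vector $v$. The variable $\psi'(\langle w,x\rangle)\langle v,x\rangle^2$ has sub-exponential norm at most $CL^2$. By Cauchy–Schwarz, its mean differs from $v^\top H(w)v$ by at most $C\,\mathbb P(|\langle w,x\rangle|>L)^{1/2}\le C/n$.

Apply Bernstein's inequality [29, Theorem 2.8.1] on a $1/4$-net of vectors $v$ and a $1/(nR^4)$-net of vectors $w$. The nets have log-cardinality at most $Cd\Lambda$, so the deviation is at most $CL^2\sqrt{d\Lambda/n}$. On (a), both $H_X$ and $H$ are $CR^4$-Lipschitz on the ball, which extends the bound to all $w$. The same argument for $\langle v,x\rangle^2$ handles $\widehat\Sigma$.

(c) The matrix is an average of copies of $xz^\top$, where $z_j=\psi(c_js_j)$. The coordinates of $z$ are independent, symmetric and bounded by $CL^3$. So for unit vectors $a,b$, the product $\langle a,x\rangle\langle b,z\rangle$ has sub-exponential norm at most $CL^3$.

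The mean is $A\operatorname{diag}(\mathbb Es_j\psi(c_js_j))$. It would vanish without truncation, so its norm is at most $C/n$, as in (b). Bernstein's inequality on two $1/4$-nets bounds the deviation by $CL^3\sqrt{d\Lambda/n}$.

(d) Let $\phi^\circ=xx^\top-AA^\top$ and $\mathcal M=\mathbb E(\phi^\circ)^{\otimes2}$. By independence,
$$\langle V,\mathcal MV\rangle=2\|A^\top VA\|_F^2+\sum_j\kappa_j(A^\top VA)_{jj}^2 .$$
So $\|\mathcal M\|\le C$, and $\mathcal M$ is within $C\gamma_0$ of the operator in (d).

Multiplying $\phi^\circ$ by $\mathbf 1\{\|x\|\le R\}$ bounds its Frobenius norm by $2R^2$. By Cauchy–Schwarz it changes $\mathcal M$ by at most $Cd^2(nd)^{-2}$. The matrix Bernstein inequality [28] then gives
$$\Big\|\frac1n\sum_i(\phi_i^\circ)^{\otimes2}-\mathcal M\Big\|\le C\sqrt{R^4\Lambda/n}\le C\gamma_0 .$$
Finally, $\mathcal M_X=\frac1n\sum_i(\phi_i^\circ)^{\otimes2}-(\widehat\Sigma-AA^\top)^{\otimes2}$, and the last term has norm at most $d\xi^2\le\gamma_0$. ∎

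### C.3 Proof of Lemma 3.2

Work on the event of Lemma C.1. Let $X'$ differ from $X$ in at most $m$ records. By (2) and (4),
$$\sup_{\|w\|\le2}\|H_{X'}(w)-H(w)\|\le C\gamma_0,\qquad\|G_{X'}(w_j^*)\|\le C\gamma_0.\tag{9}$$
Replacing $A$ by $O$ in (1) shows that, for $0<\|w\|\le2$,
$$\Big\|H(w)-J(w)-3\|w\|^2\Big(\sum_j\kappa_j\langle u,o_j\rangle^2o_jo_j^\top-\theta(w)uu^\top\Big)\Big\|\le C\gamma_0.\tag{10}$$

**Existence.** We have $\|w_j^*-c_jo_j\|\le C\gamma_0$, and $H$ is $C$-Lipschitz on the ball of radius 2. By (9) and (10), $\|H_{X'}(w)-J(w_j^*)\|\le Cr\le\sigma/2$ whenever $\|w-w_j^*\|\le r$. Lemma E.1 gives a unique zero $w_j(X')$ in this ball, within $C\gamma_0$ of $w_j^*$. It belongs to $\mathcal Z(X')$ because $C\gamma_0\le\gamma$. So does its negative, and these $2d$ points are distinct.

**No other elements.** Let $w\in\mathcal Z(X')$. By (9) and (10), the matrix $\theta(w)^{-1}\sum_j\kappa_j\langle u,o_j\rangle^2o_jo_j^\top$ is within $C\gamma$ of $uu^\top$. Its top eigenvector is some $o_j$. The Davis–Kahan and Weyl inequalities give $\|u-o_j\|\le C\gamma$, after a change of sign if needed, and $|\theta(w)-\kappa_j|\le C\gamma$. Hence $\|w-w_j^*\|\le C\gamma\le r$, and so $w=w_j(X')$.

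**Stability.** Let $X',X''$ be neighbors, both within distance $m$ of $X$. Lemma E.1 and (4) give $\|w_j(X')-w_j(X'')\|\le\Delta/\sqrt d$. So every dataset within distance $m-1$ of $X$ is stable, and $q_1(X)\ge m$.

**Accuracy.** Put $h_j=w_j(X)-w_j^*$. Lemmas C.1(c) and E.1 give $\|h_j\|\le C\xi$. Integrating $H_X$ along the segment and using Lemma C.1(b),
$$0=G_X(w_j^*)+H(w_j^*)h_j+\rho_j,\qquad\|\rho_j\|\le C\xi^2 .$$
Let $N$ have columns $A^{-1}(G_X(w_j^*)+\rho_j)$. Then $\|N\|\le C(\xi+\sqrt d\,\xi^2)$.

By (1), $H(w_j^*)=A[\lambda_jI+(2-\lambda_j)e_je_j^\top]A^\top$ with $\lambda_j=-\kappa_jc_j^2$, and $|\lambda_j|\ge1/C$. So the matrix with columns $A^\top h_j$ equals
$$-N\operatorname{diag}(1/\lambda_j)+\operatorname{diag}\big((1/\lambda_j-1/2)N_{jj}\big).$$
Its norm is at most $C\|N\|$, and its transpose is $F_1(X)A-\operatorname{diag}(c_j)$. ∎

### C.4 Proof of Theorem 3.3

If (2) or the sample requirement of Lemma 2.2 fails, the right side of (5) exceeds one and we output $I$. Otherwise, preprocess and run Algorithm 1 with $(q_1,F_1)$. Lemmas 3.1 and 3.2 give privacy and (5), because $\sqrt d\,\xi^2=\tilde O(d^{3/2}/n)$, $\varepsilon<1$ and $c_j\ge1/C$. Rescale $\zeta$ by a constant to collect the failure probabilities. ∎

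## D The analysis of DP-ICA

### D.1 Proof of Lemma 6.2

Let $Q$ certify $\mathcal T$, so that $Q$ is $3m$-incoherent. Suppose $y$ has at most $3m$ nonzero entries, and put $a_i=|y_i|\sqrt{Q_{ii}}$. Then
$$y^\top Qy\ge\sum_ia_i^2-\frac1{3m}\Big(\sum_ia_i\Big)^2\ge0 .$$
For a set $S$ of size at most $3m$, take $y_i=\langle\phi_i,V\rangle\mathbf 1\{i\in S\}$ in (L). This gives $\frac1n\sum_{i\notin S}\phi_i^{\otimes2}\succeq\mathcal T-g\,\mathrm{Id}$.

The weight vector $b'$ that certifies $\mathcal T'$ is a convex combination of indicators of such sets. Therefore
$$\mathcal T-g\,\mathrm{Id}\preceq\frac1n\sum_i(1-b_i')\phi_i^{\otimes2}\preceq\mathcal T'+g'\,\mathrm{Id}.$$
Now exchange the roles of $\mathcal T$ and $\mathcal T'$. ∎

### D.2 Proof of Lemma 6.4

Work on the event of Lemma C.1, and let $W=F_1(X)$. By Lemma 3.2 and (3), $\|W-\operatorname{diag}(c_j)O^\top\|\le C\gamma_0$. Hence $\|U-O^\top\|\le C\gamma_0$ and $|\theta(w_j)-\kappa_j|\le C\gamma_0$. With Lemma C.1(b) and $w_j\in\mathcal Z(X)$, all quantities in (6) are at most $\gamma$. Lemmas C.1(d) and E.2 give $\|\mathcal M_X-\mathcal T_W\|\le\gamma/2$, so (U) holds with $b=0$.

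For (L), let $\Gamma_{ik}=\langle\phi_i,\phi_k\rangle$. Expand the square and use
$$\frac2n\Big\langle\sum_iy_i\phi_i,V\Big\rangle\le\frac\gamma2\|V\|_F^2+\frac2{\gamma n^2}\,y^\top\Gamma y .$$
This proves (L) with $g=\gamma$ and $Q=I-2\Gamma/(\gamma n)$.

It remains to check incoherence. We have $\Gamma_{ii}\le4R^4$. Since $\|\widehat\Sigma\|\le2$, for $i\ne k$ we have $|\Gamma_{ik}|\le\tau^2+4R^2+4d\le9\tau^2$. By (3), $Q_{ii}\ge1/2$ and $|Q_{ik}|\le1/(10m)$. So $Q$ is $5m$-incoherent. ∎

### D.3 Regularity controls the Jacobian

**Lemma D.1.** If $W$ is 3-regular on $X$, then $w_j\in\Omega$, $\|\mathcal T_W\|\le C$, and
$$\|H_X(w)-J(w_j)\|\le\sigma/4\quad\text{whenever }\|w-w_j\|\le2r.$$

*Proof.* The first two claims follow from (6) and Lemma E.2. Take $V=vv^\top$ in (U) for a unit vector $v$, and use $\|\widehat\Sigma\|\le2$. This gives $\frac1n\sum_i(1-b_i)\langle v,x_i\rangle^4\le C$.

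Split $H_X(w)-H_X(w_j)$ into parts with weights $1-b_i$ and $b_i$. Since $|\psi'(y)-\psi'(y')|\le C(|y|+|y'|)|y-y'|$, Hölder's inequality bounds the first part by $C\|w-w_j\|$. The second is at most $CmL^2R^2/n\le C\gamma_0$. With (6), the total is at most $Cr+C\gamma_0+3\gamma\le\sigma/4$. ∎

### D.4 Proof of Lemma 6.5

Let $X'$ differ from $X$ in record $i$.

**The new zero.** By Lemma D.1 and (4), $H_{X'}$ is within $\sigma/2$ of $J(w_j)$ on the ball of radius $r$ around $w_j$. Also $\|G_{X'}(w_j)\|\le\sigma\Delta/(2\sqrt d)$, and $\Delta\le C\gamma_0/m$ by (2). Lemma E.1 gives zeros $w_j'$ of $G_{X'}$ with $\|w_j'-w_j\|\le\Delta/\sqrt d$. Thus $\|W-W'\|_F\le\Delta$.

**The quantities in (6).** The covariance changes by at most $\eta:=2R^2/n$ in Frobenius norm. The quantities $UU^\top$, $\theta(w_j)$ and $J(w_j)$ change by at most $C\Delta$, and so does $\mathcal T_W$, by Lemma E.2. Moreover,
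$$\|H_{X'}(w_j')-H_X(w_j)\|\le\frac{CL^2R^2}n+\|\psi''\|_\infty R\,\|w_j'-w_j\|\,\|\widehat\Sigma\|\le\frac{CL^4R^2}n.$$
By (2), each of these changes is at most $C\gamma_0/m\le\gamma/m$.

**Removing record $i$.** In (U), set $b_i=1$. This lowers the left side and raises $\sum_lb_l$ by at most one.

In (L), let $k=(6-t)m$. If $Q_{ii}=0$, then row $i$ of $Q$ is zero and we put $Q'=Q$. Otherwise put $Q'=Q-Qe_ie_i^\top Q/Q_{ii}$. In both cases $Q\succeq Q'$, and row $i$ of $Q'$ is zero. For distinct $a,l\ne i$,
$$Q_{aa}'\ge(1-k^{-2})Q_{aa},\qquad|Q_{al}'|\le(k^{-1}+k^{-2})\sqrt{Q_{aa}Q_{ll}}\le\frac{\sqrt{Q_{aa}'Q_{ll}'}}{k-1}.$$
So $Q'$ is $(k-1)$-incoherent, as level $t+1/m$ requires. Choosing $y_i=\langle\phi_i,V\rangle$ shows that (L) holds with $Q'$ and with the $i$-th summand omitted. Neither side now depends on $y_i$.

**Recentering and inserting the new record.** For $l\ne i$ we have $\phi_l'=\phi_l+E$ with $\|E\|_F\le\eta$. For every real $a$,
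$$(1-\eta)a^2-\eta\|V\|_F^2\le(a+\langle E,V\rangle)^2\le(1+\eta)a^2+2\eta\|V\|_F^2 .$$
Since $\|\mathcal T_W\|\le C$, both (U) and (L) hold for the $\phi_l'$, with $(1-\eta)Q'$ in place of $Q'$ and with $g$ increased by $C\eta$. Scaling preserves incoherence. The new record has weight zero in (U) and adds a nonnegative term to the left side of (L).

Passing from $\mathcal T_W$ to $\mathcal T_{W'}$ increases $g$ by a further $C\Delta$. The total increase is at most $C\gamma_0/m\le\gamma/m$. ∎

### D.5 Proof of Lemma 6.6

**The semidefinite program.** For fixed $t$, consider minimizing $g$ subject to Definition 6.1. The operator $\mathcal T$ may be fixed, or may vary subject to $\|\mathcal T\|\le C$. Taking $V=0$ in (L) gives $Q\preceq I$, so the entries of $Q$ are bounded by one.

Since $(a-y)^2\ge\frac34y^2-3a^2$, the choice $b_i=1/(2n)$, $Q=I/2$ and a polynomially large $g$ is strictly feasible, with inverse polynomial margin. (Take $\mathcal T=0$ if it varies.) So the ellipsoid method solves the program to accuracy $\omega$ in time polynomial in $n$, $d$ and $\log(1/\omega)$.

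**The search.** Suppose $W$ is a 3-regular zero. In this proof, let $o_j$ denote the rows of the orthogonal polar factor of $U$, and let $P_j=o_jo_j^\top$. By (6), $\|u_j-o_j\|\le3\gamma$. The following steps use only $X$.

1. Solve the program with $t=3$ and $\mathcal T$ variable. Since $\mathcal T_W$ is feasible with $g=3\gamma$, we find a $(3,4\gamma)$-certified $\widetilde{\mathcal T}$. Lemmas 6.2 and E.2 give
$$\Big\|\widetilde{\mathcal T}-2\,\mathrm{Id}-\sum_j\theta(w_j)P_j^{\otimes2}\Big\|\le C\gamma.$$
2. Let $\mathcal Q$ be the spectral projector of $\widetilde{\mathcal T}-2\,\mathrm{Id}$ for eigenvalues of absolute value at least $\kappa/4$. Since $|\theta(w_j)|\ge\kappa/2$, Davis–Kahan gives $\|\mathcal Q-\sum_jP_j^{\otimes2}\|\le C\gamma$.
3. Apply Lemma E.3 to $\mathcal Q$. Up to order and signs, it returns unit vectors $v_j$ with $\|v_j-o_j\|\le C\gamma$.
4. Put $\tilde\theta_j=\langle v_jv_j^\top,\widetilde{\mathcal T}(v_jv_j^\top)\rangle-2$ and $\tilde w_j=(3+\tilde\theta_j)^{-1/2}v_j$. Then $|\tilde\theta_j-\theta(w_j)|\le C\gamma$. Hence $\tilde w_j\in\Omega$ and $\|\tilde w_j-w_j\|\le C\gamma\le r/2$.
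5. Iterate $w\leftarrow w-J(\tilde w_j)^{-1}G_X(w)$ from $\tilde w_j$. By Lemma D.1, $\|H_X-J(\tilde w_j)\|\le\sigma/2$ on the ball of radius $r$ around $\tilde w_j$. By Lemma E.1, each iteration halves the distance to $w_j$.

**Uniqueness.** For every 3-regular zero, the same procedure returns that zero, to any prescribed accuracy, with probability above $1/2$. So any two such zeros agree up to order and signs. ∎

### D.6 Proof of Theorem 5.1

**The ideal mechanism.** Let $t(X)$ be the infimum of $t\in[1,3]$ for which $X$ has a $t$-regular zero, with $t(X)=\infty$ if there is none. Put $q_2(X)=m(2-t(X))_+$, and let $F_2(X)$ be the 3-regular zero when it exists.

If $t(X)<2$, Lemma 6.5 gives $t(X')\le t(X)+1/m$ for every neighbor $X'$. So $q_2$ has sensitivity one. By uniqueness, the matrix $W'$ in Lemma 6.5 is $F_2(X')$. Thus $(q_2,F_2)$ is a stable pair, and Algorithm 1 with this pair is $(\varepsilon,\delta/4)$-DP.

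Under (3) and Assumption 1, Lemma 6.4 gives $q_2(X)=m$ and $F_2(X)=F_1(X)$ with probability $1-\zeta$. Then (5) follows as in Appendix C.4. If $n$ meets the hypothesis of the theorem but fails (3) or the requirement of Lemma 2.2, then (5) is trivial.

**The implementation.** Run the search with a fixed time limit and a small parameter $\omega$. Reject unless it returns $\widetilde W$ with $\|G_X(\tilde w_j)\|\le CL^2R^2\omega$ for all $j$. Compute the level of $\widetilde W$ by bisection over $t$, using the program of Appendix D.5.

Near a regular matrix, $\mathcal T_W$ and the quantities in (6) are Lipschitz in $W$ with constants polynomial in $n$. Raising $t$ by $a$ relaxes the constraints on $b$ and $Q$ and adds slack $a\gamma$ to all the others. So numerical errors of size $\omega$ change $\min\{t,2\}$ by at most $\operatorname{poly}(n)\,\omega$. There are two cases.

- *$X$ has a 3-regular zero.* With probability $1-\omega$, we compute $F_2(X)$ and $q_2(X)$ to within $\operatorname{poly}(n)\,\omega$. Such shifts change the Laplace and Gaussian laws by at most $\operatorname{poly}(n)\,\omega$ in total variation. The check $q=0$ matters only for scores below one, where the test passes with probability at most $\delta\zeta/8$.
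- *$X$ has none.* Suppose an accepted $\widetilde W$ were $2.5$-regular. Lemmas D.1 and E.1 would give an exact zero within $\operatorname{poly}(n)\,\omega$ of it, and that zero would be 3-regular. This is a contradiction. So the computed score is zero and we return $I$, as the ideal mechanism does.

Take $\omega=\delta\zeta/\operatorname{poly}(n)$. On every input, the implementation is then within total variation $\delta\zeta/4\le\delta/8$ of the ideal mechanism. It is $(\varepsilon,\delta)$-DP because $\delta/4+(1+e^\varepsilon)\delta/8\le\delta$. The utility bound persists after rescaling $\zeta$, and the running time is polynomial. ∎

## E Technical lemmas

**Lemma E.1.** Suppose $\|J^{-1}\|\le1/\sigma$, and $\|H_X(w)-J\|\le\sigma/2$ on the closed ball $\mathcal B$ of radius $r$ around $w_0$. Then:

- (i) $\|w-w'\|\le\frac2\sigma\|G_X(w)-G_X(w')\|$ on $\mathcal B$, so $\mathcal B$ contains at most one zero;
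- (ii) if $\|G_X(w_0)\|\le\sigma r/2$, there is a zero within $2\|G_X(w_0)\|/\sigma$ of $w_0$;
- (iii) if a zero lies within $r/2$ of $w_0$, each step of $w\leftarrow w-J^{-1}G_X(w)$, started at $w_0$, at least halves the distance to it.

*Proof.* The map $w\mapsto w-J^{-1}G_X(w)$ has Jacobian of norm at most $1/2$ on $\mathcal B$. This gives (i) and (iii). It also maps the ball in (ii) into itself, so Banach's fixed point theorem applies. ∎

**Lemma E.2.** Let $U,U'$ have rows $u_j,u_j'$ and spectral norms at most 2. Then $\|\sum_j\theta_j(u_ju_j^\top)^{\otimes2}\|\le16\|\theta\|_\infty$, and
$$\Big\|\sum_j\theta_j(u_ju_j^\top)^{\otimes2}-\sum_j\theta_j'(u_j'u_j'^\top)^{\otimes2}\Big\|\le32\|\theta\|_\infty\max_j\|u_j-u_j'\|+16\|\theta-\theta'\|_\infty .$$

*Proof.* The first operator is $\mathcal F_U\operatorname{diag}(\theta)\mathcal F_U^*$, where $\mathcal F_Ua=U^\top\operatorname{diag}(a)U$ and $\|\mathcal F_U\|\le4$. Since $\|\operatorname{diag}(a)(U-U')\|_F\le\|a\|\max_j\|u_j-u_j'\|$, we have $\|\mathcal F_U-\mathcal F_{U'}\|\le4\max_j\|u_j-u_j'\|$. Change the three factors one at a time. ∎

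**Lemma E.3.** Let $o_1,\dots,o_d$ be orthonormal and $P_j=o_jo_j^\top$. Let $\mathcal Q$ be self-adjoint with $\|\mathcal Q-\sum_jP_j^{\otimes2}\|\le\beta$, where $\beta$ is below a universal constant. Given $\mathcal Q$ and $\beta$, one can find all the $o_j$, up to order and signs, each with error $O(\beta)$. The algorithm succeeds with probability $1-\omega$ in time polynomial in $d$ and $\log(1/(\beta\omega))$.

*Proof.* All constants here are universal. Suppose that for $j$ in a proper subset $S\subset[d]$, we have found unit vectors $v_j$ within $C_*\beta$ of $o_j$. Let $p=d-|S|$. We find one more vector with the same $C_*$.

*Deflation.* By convex programming, find vectors $\tilde v_j$, $j\in S$, with $\|\tilde v_j-v_j\|\le2C_*\beta$ that form a matrix of spectral norm at most one. The $o_j$ show that this is feasible. By Lemma E.2, $\mathcal Q-\sum_{j\in S}(\tilde v_j\tilde v_j^\top)^{\otimes2}$ is within $O(\beta)$ of $\mathcal P=\sum_{j\notin S}P_j^{\otimes2}$. Its spectral projector $\mathcal R$ for eigenvalues above $1/2$ has rank $p$ and satisfies $\|\mathcal R-\mathcal P\|\le\beta'=O(\beta)$.

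*Truncation.* Let $Z$ be a standard Gaussian element of $\mathbb S$. Let $Y_1,\dots,Y_p$ be an orthonormal basis of the range of $\mathcal R$, and put $N=\sum_aY_a^2=\mathbb E(\mathcal RZ)^2$. Let $\Xi$ project onto the eigenvectors of $N$ with eigenvalue at most 4, and let $\ell$ be the rank of $I-\Xi$. Then
$$\mathbb E\|(I-\Xi)\mathcal RZ\|_F^2\ge4\ell,\qquad\mathbb E\|(I-\Xi)\mathcal PZ\|_F^2\le\ell,\qquad\mathbb E\|(\mathcal R-\mathcal P)Z\|_F^2\le2p\beta'^2 .$$
The triangle inequality gives $\ell\le2p\beta'^2$. Since $\sum_{j\notin S}\|(I-\Xi)o_j\|^2\le\ell$, some $j\notin S$ has $\|(I-\Xi)o_j\|^2\le2\beta'^2$. For this $j$, $\|\Xi(\mathcal RP_j)\Xi-P_j\|\le4\beta'$.

*Random contraction.* Draw $Z$, and let $v$ be a top eigenvector of $\Xi(\mathcal RZ)\Xi$. Accept $v$ if $\langle vv^\top,\mathcal R(vv^\top)\rangle\ge0.9$.

Write $Z=gP_j+Z'$, with $g\sim\mathcal N(0,1)$ independent of $Z'$. We have $\sum_a(\Xi Y_a\Xi)^2\preceq\Xi N\Xi\preceq4I$. The bound for matrix Gaussian series [28, Theorem 4.1.1] and Jensen's inequality give
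$$\mathbb E\|\Xi(\mathcal RZ')\Xi\|\le\mathbb E\|\Xi(\mathcal RZ)\Xi\|\le\sqrt{8\log(2d)} .$$
With probability at least $1/2$, the first norm is at most twice this bound. Independently, with probability $d^{-O(1)}$, $g$ exceeds a large constant times $\sqrt{\log(2d)}$. When both events occur, $\langle v,o_j\rangle^2\ge0.99$ and $v$ is accepted. So $d^{O(1)}\log(d/\omega)$ draws produce an accepted vector with probability $1-\omega/d$.

*Refinement.* Any accepted $v$ satisfies
$$\max_{k\notin S}\langle v,o_k\rangle^2\ge\sum_{k\notin S}\langle v,o_k\rangle^4\ge0.9-\beta'\ge0.8.$$
Let $k$ attain the maximum. The matrix $\mathcal Q(vv^\top)$ is within $\beta$ of $\sum_l\langle v,o_l\rangle^2P_l$, whose top eigengap is at least $0.6$. So its top eigenvector is within $C_*\beta$ of $\pm o_k$, for a universal $C_*$. This step uses the original $\mathcal Q$, so errors do not accumulate over the $d$ rounds. ∎
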